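# Cupid's Order Condition: Demographic Variation and Generic Local Identification in Matching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galichon and Salanié identify the utilities in a separable matching model when the distributions of unobserved heterogeneity are known. We ask how much variation in populations is needed to do without this knowledge. There are $X\ge2$ groups of men and $Y\ge2$ groups of women. Their sizes depend on $k$ shifters, which affect neither the surplus nor the distributions, and matching patterns are observed for all values of the shifters near a reference market. If $k(X+Y)\le XY+X+Y$, then for generic analytic models and shifters the identified set for average utilities is infinite-dimensional. The bound is sharp: for any larger $k$, and for generic smooth models and shifters, utilities near the reference market are identified up to location and a common scale. With 25 groups on each side, the threshold is 14 shifters. When $2(k+1)\le\min(X,Y)$, generically every small smooth perturbation of the matching patterns and average utilities that respects one accounting identity comes from a separable model.

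## Introduction

Matching models with transferable utility are used to infer who gains from a change in the market, usually from data that contain no transfers. Choo and Siow (2006) made this possible by assuming separable logit errors. Galichon and Salanié (2021, hereafter GS) showed that the logit form is inessential: if the error distributions are known, one market identifies the joint surplus and its division. They also noted that one market cannot discriminate between distributions. One remedy they suggest (GS, Appendix E.3) is to pool markets that have common primitives and different group sizes. Chiappori, Salanié and Weiss (2017) follow a parametric version of this strategy.

This paper determines how much variation the strategy requires when the distributions are nonparametric. We give the analyst a continuum of markets, each observed without error, all with the same surplus and the same error distributions. The only limitation is that populations vary in $k$ dimensions. Cohort growth, a schooling reform and a migration shock would make three.

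The answer is an order condition. For generic analytic primitives, utilities near a given market are identified up to location and scale if and only if

$$
k>\frac{XY+X+Y}{X+Y}=\frac{\text{number of household types}}{\text{number of individual types}}.
$$

Our main result is the lower bound. When the condition fails, we construct an infinite-dimensional family of random utility models with the same surplus, the same matching patterns in all markets of the family near the reference market, and different welfare. Thus no fixed number of shifters suffices generically as the classification of both sexes is refined. We then prove that the bound is attained. Finally, when $2(k+1)\le\min(X,Y)$, we prove a generic local theorem of the Sonnenschein–Mantel–Debreu type. One consequence is that a small smooth drift in the surplus across markets is then undetectable.

The closest negative results concern a single market. Besides the remark of GS, Gualdani and Sinha (2023) show that one market is uninformative about the surplus if the errors are unrestricted, and they compute identified sets under shape restrictions. Positive nonparametric results with many markets use other sources of variation. Sinha (2018) relies on excluded covariates that shift preferences, and Fox, Yang and Hsu (2018) on observed characteristics that enter the surplus. Chiappori, Nguyen and Salanié (2026) review the field. We know of no earlier bound on the dimension of the demographic variation required.

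Several of our tools are borrowed. Chiappori and Ekeland (1999) used exterior calculus and analytic existence theorems to rationalize market demand locally. The proof of Theorem 1 adapts the device by which Nash (1956) turned a differential system into an algebraic one. Our rank computations follow the style of Whiteley (1988), and counting jets is a classical approach to generic differential systems (Gromov 1986).

**Notation and terminology.** The letter $d$ denotes differentiation with respect to the shifters, so that $df$ is a covector, and $\wedge$ is the exterior product. A *cell* is a pair $(x,y)$, and a *line* is a row or a column of the $X\times Y$ table. Primes mark alternative objects, never derivatives. Closeness of functions refers to the $C^\infty$ topology. Throughout, $2\le X\le Y$.

## 1 Framework and Roadmap

### 1.1 The setting

There is a mass $n_x>0$ of men in group $x$ and a mass $m_y>0$ of women in group $y$. The margins are $r=(n,m)$. The matching patterns $\mu$ list the masses $\mu_{xy}$ of couples and $\mu_{x0},\mu_{0y}$ of singles.

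**Assumption 1 (Separability).** Man $i$ of group $x$ and woman $j$ of group $y$ produce $\Phi_{xy}+\varepsilon_{iy}+\eta_{xj}$. If single, they get $\varepsilon_{i0}$ and $\eta_{0j}$. The distributions $P_x$ of $\varepsilon_i$ and $Q_y$ of $\eta_j$ are absolutely continuous, with full support and finite means.

Let $G_x(z)=E\max\{\varepsilon_0,\max_y(z_y+\varepsilon_y)\}$ under $P_x$. Define $H_y$ in the same way for women, and let $G_x^*,H_y^*$ be the convex conjugates.

**Assumption 2 (Smoothness).** The vectors $(\varepsilon_0-\varepsilon_y)_y$ and $(\eta_0-\eta_x)_x$ have positive continuous densities. The functions $G_x,H_y$ are $C^\infty$, with positive definite Hessians.

A *model* is a triple $(\Phi,P,Q)$ that satisfies both assumptions. Write $p_{xy}=\mu_{xy}/n_x$ and $q_{xy}=\mu_{xy}/m_y$. The vectors $p_x$ and $q_y$ are row $x$ of $p$ and column $y$ of $q$. By Theorems 3 and 4 of GS, $\mu$ is the stable matching if and only if there are matrices $U$ and $V=\Phi-U$ such that

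$$
p_x=\nabla G_x(U_{x\cdot}),\qquad q_y=\nabla H_y(V_{\cdot y}).\tag{1.1}
$$

Equivalently,

$$
U_{x\cdot}=\nabla G^*_x(p_x),\qquad \Phi_{\cdot y}-U_{\cdot y}=\nabla H_y^*(q_y).\tag{1.2}
$$

The average utilities are $u_x=G_x(U_{x\cdot})$ and $v_y=H_y(V_{\cdot y})$.

### 1.2 Shifters and genericity

The margins are a smooth function $r(\theta)$ of $\theta\in\mathbb R^k$, where $k\ge1$. The model does not depend on $\theta$. The analyst observes $\mu(\theta)$ on a closed ball $\Theta$ centered at $0$. A model together with a function $r$ is a *pair*. The pair is *analytic* if $G_x$, $H_y$ and $r$ are real analytic.

By the implicit function theorem, all equilibrium objects are smooth in $\theta$, and they are analytic if the pair is. They satisfy

$$
du_x=\sum_yp_{xy}\,dU_{xy},\qquad dv_y=-\sum_xq_{xy}\,dU_{xy},\tag{1.3}
$$

and therefore the accounting identity

$$
\sum_xn_x\,du_x+\sum_ym_y\,dv_y=0.\tag{1.4}
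$$

The *$N$-jet* of a pair consists of $\mu(0)$, the derivatives of $r$ at $0$ of orders $1$ to $N$, and the derivatives of $G_x^*$ at $p_x(0)$ and of $H_y^*$ at $q_y(0)$ of orders $2$ to $N+1$.

**Definition 1.** A property holds for *generic* pairs if there are an integer $N$ and a nonzero polynomial in the $N$-jet, both depending only on $(X,Y,k)$, such that the property holds whenever the polynomial does not vanish.

Generic pairs form an open set, and every pair is a limit of generic analytic pairs (Appendix A.2).

### 1.3 Objectives and a roadmap

**First, we remove the distributions from the problem.** Section 2 shows that, under a rank condition, solutions of (1.3) close to the true one come from models.

**Second, we prove the lower bound.** Section 3 constructs many such solutions when $k$ is too small.

**Third, we show that it is sharp.** This is done in Section 4.

All proofs are in Appendix A.

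## 2 From utilities to distributions

Convexity does not make a function an expected maximum. To prove a lower bound within the class of GS, we need actual error distributions. Call a model a *companion* of the true one if it has the same $\Phi$ and the same error means.

**Proposition 1 (Realization).** *Suppose that every $dp_x$ and $dq_y$ has rank $k$ at $0$, and that $\Theta$ is small enough. Let $(\mu',U',u',v')$ be smooth functions on $\Theta$ that satisfy (1.3), with $p',q'$ computed from $\mu'$. If they are close enough to $(\mu,U,u,v)$, one companion model generates them at every $\theta\in\Theta$, given the margins of $\mu'$.*

For given matching patterns, (1.3) is linear in the utilities. The rest of the paper studies this linear system.

## 3 Too few shifters

### 3.1 Almost anything goes

Differentiating $\sum_y\mu_{xy}U_{xy}$ moves the derivative in (1.3) from $U$ to $\mu$. If we hold these sums fixed, along with their analogues for columns, the equations for $U$ become algebraic. When $k$ is small there are enough cells to solve them.

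**Theorem 1 (No further local restrictions).** *Let $2(k+1)\le X$. Take a generic pair and a small enough ball $\Theta$. Smooth functions $(\mu',u',v')$ close enough to $(\mu,u,v)$ are generated on $\Theta$ by a companion model if and only if*

$$
\sum_xn'_x\,du'_x+\sum_ym'_y\,dv'_y=0,
$$

*where $(n',m')$ are the margins of $\mu'$.*

**Corollary 1.** *Let $2(k+1)\le X$. For a generic pair and a small enough $\Theta$:*

*(i) Any smooth function $u'$ close enough to $u$ gives the men's average utilities in a companion model that has the same matching patterns and the same social surplus throughout $\Theta$.*

*(ii) If $\Phi$ is replaced by a smooth function $\Phi(\theta)$ close enough to it, the resulting matching patterns are also generated by a model with the constant surplus $\Phi$.*

For instance, suppose that men of group $x$ are equally well off in two distinct markets of $\Theta$. By part (i), either strict ranking of these markets is consistent with the data from all of $\Theta$.

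### 3.2 The lower bound

A count suggests where non-identification ends. Put $g_x=p_x\cdot U_{x\cdot}-u_x$ and $h_y=-q_y\cdot U_{\cdot y}-v_y$. Then (1.3) reads

$$
dg_x=\sum_yU_{xy}\,dp_{xy},\qquad dh_y=-\sum_xU_{xy}\,dq_{xy}.\tag{3.1}
$$

These are $k(X+Y)$ equations. Eliminating the $XY$ entries of $U$ should leave $k(X+Y)-XY$ differential equations for the $X+Y$ functions $(g,h)$. The system should therefore be overdetermined only when $k$ reaches

$$
k^*=\left\lfloor\frac{XY}{X+Y}\right\rfloor+2 .
$$

**Theorem 2 (Lower bound).** *Let $k<k^*$, that is, $k(X+Y)\le XY+X+Y$. For a generic analytic pair and every small enough $\Theta$, there is an infinite-dimensional vector space of functions $(\delta u,\delta v)$ on $\Theta$ with the following property. For each of its elements and every $s$ close enough to $0$, a companion model generates the matching patterns $\mu$ and the average utilities $(u+s\,\delta u,\ v+s\,\delta v)$ throughout $\Theta$.*

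*Remark 1.* Changes of location and scale account for only $X+Y+1$ dimensions, so the failure is not a matter of normalization.

*Remark 2.* The alternatives are companions. Identification fails even if the analyst is told $\Phi$ and the means of the errors.

### 3.3 The logit case

A particular parametric family may lie inside the exceptional set of Definition 1. The Choo and Siow model, whose errors are i.i.d. standard type I extreme value, therefore needs its own argument. We obtain a weaker bound for it.

**Proposition 2 (Logit errors).** *Let the true errors be those of Choo and Siow, and let $r$ be analytic. If $k\le X$ and $k(k+2)\le X+Y$, the conclusion of Theorem 2 holds for all $(\mu(0),dr(0))$ outside a proper algebraic set.*

## 4 The bound is sharp

An excess of equations does not prove identification. The data come from a model, so (3.1) always has one nonconstant solution, and this might force it to have others. We show that generically it does not.

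**Theorem 3 (Identification from $k^*$ shifters).** *Let $k\ge k^*$. For a generic pair there is a ball $\Theta$ with the following property. If any model generates the same matching patterns on $\Theta$, then for some $\lambda>0$ its utilities are such that*

$$
U'-\lambda U,\qquad V'-\lambda V,\qquad u'-\lambda u,\qquad v'-\lambda v
$$

*are constant on $\Theta$.*

The competing model need not be analytic or close to the true one. Location and scale cannot be removed, since rescaling all payoffs and adding constants to the errors (with $\Phi$ adjusted) leave the matching unchanged.

The idea of the proof is that a second solution would impose at least one new restriction on the true model at every high order of its Taylor expansion. These restrictions eventually outnumber the parameters available at low orders.

**Example 4.1.** GS use 25 ages on each side, and Choo and Siow use 60.

| $X=Y$ | Theorem 1 applies | Theorem 2 applies | Theorem 3 applies | Proposition 2 applies |
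|---|---|---|---|---|
| 5 | $k=1$ | $k\le3$ | $k\ge4$ | $k\le2$ |
| 25 | $k\le11$ | $k\le13$ | $k\ge14$ | $k\le6$ |
| 60 | $k\le29$ | $k\le31$ | $k\ge32$ | $k\le10$ |

In each case, three more shifters take the analyst from the conclusion of Theorem 1 to identification.

## Concluding Remarks

Demographic variation can replace knowledge of the error distributions, but generically it must have $k^*$ dimensions. Observing more markets of a lower-dimensional family near the reference market does not restore point identification. Precise welfare conclusions then depend on further restrictions, such as a parametric form for the errors.

Our results are local and generic. They do not measure the diameter of the identified set, and Theorem 3 does not provide an estimator. We have also not determined the exact threshold for the logit model.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

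The first lemma uses the classical formula that recovers a density from choice probabilities (see Koning and Ridder 2003).

**Lemma 1.** *Let $G=G_x$ come from a model, and fix a compact set. If $\varphi$ is smooth, supported in this set, and small enough in $C^{Y+1}$, then $G+\varphi$ is the expected maximum for a distribution that satisfies Assumptions 1 and 2 and has the same mean.*

*Proof.* Let $f$ be the density of $\zeta=(\varepsilon_0-\varepsilon_y)_y$, and let $\psi(z)=\max(0,z_1,\dots,z_Y)$. Then $G=E\varepsilon_0+\psi*f$. Since $\sum_y\partial_y\psi=1-\mathbf 1\{z\le0\}$, the operator

$$
D=(-1)^{Y+1}\partial_1\cdots\partial_Y(\partial_1+\dots+\partial_Y)
$$

maps $\psi$ to the Dirac mass at $0$. Hence $\psi*(f+D\varphi)=\psi*f+\varphi$.

For small $\varphi$, the function $f+D\varphi$ is positive and continuous, and $G+\varphi$ has a positive definite Hessian. As $D$ has order at least two, $f+D\varphi$ has the same integral and first moments as $f$. Draw $\zeta'$ from this density and an independent normal $\varepsilon_0'$ with mean $E\varepsilon_0$. Put $\varepsilon_y'=\varepsilon_0'-\zeta'_y$. ∎

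Now fix $x$. By (1.2), $dU_{x\cdot}(0)$ is injective. Let $L$ be a complement of its image in $\mathbb R^Y$. For small $\Theta$, the projection of $U_{x\cdot}$ along $L$ embeds the doubled ball $2\Theta$. On $\Theta$, define

$$
\varphi_0=u'_x-G_x(U'_{x\cdot}),\qquad \varphi_1=p'_x-\nabla G_x(U'_{x\cdot}).
$$

Equation (1.3) gives $d\varphi_0=\varphi_1\cdot dU'_{x\cdot}$. Extend $U'-U$, $\varphi_0$ and $\varphi_1$ to functions supported in the interior of $2\Theta$, using a continuous linear extension operator (Seeley 1964). If $U'$ is close to $U$, the map $(\theta,\zeta)\mapsto U'_{x\cdot}(\theta)+\zeta$ embeds $2\Theta\times L$ in $\mathbb R^Y$.

Fix a compactly supported smooth function $\chi$ on $L$ that equals one near $0$. Set

$$
\varphi\big(U'_{x\cdot}(\theta)+\zeta\big)=\chi(\zeta)\big(\varphi_0(\theta)+\varphi_1(\theta)\cdot\zeta\big),
$$

and $\varphi=0$ elsewhere. For $\theta\in\Theta$, its value at $U'_{x\cdot}(\theta)$ is $\varphi_0$. Its gradient there agrees with $\varphi_1$ both on $L$ and on the image of $dU'_{x\cdot}$, so it equals $\varphi_1$. Thus $G_x+\varphi$ has value $u_x'$ and gradient $p'_x$ at $U'_{x\cdot}(\theta)$.

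The function $\varphi$ is small and supported in a fixed compact set, so Lemma 1 applies. Repeat the construction for every $x$, and for every $y$ with $V'=\Phi-U'$. The resulting companion satisfies (1.1). ∎

### A.2 Tools for genericity

**Jets.** Let $\mathcal T_N$ be the set of all lists of $N$-jet coordinates in which $\mu(0)$ is positive and the Hessians $A_x=\nabla^2G_x^*$ and $B_y=\nabla^2H^*_y$ are positive definite. It is open in a Euclidean space. Implicit differentiation of (1.2) expresses the derivatives of $\mu$ and $U$ at $0$, up to order $N$, as rational functions on $\mathcal T_N$.

Every jet close to that of a pair is the jet of a nearby pair. To obtain it, add a small polynomial to $r$, and use Lemma 1 to give $G_x$ and $H_y$ the required Taylor coefficients at $U_{x\cdot}(0)$ and $V_{\cdot y}(0)$. Generic pairs are therefore dense. Adding small independent Gaussian noise to the errors, and approximating $r$ by a polynomial, makes a generic pair analytic while keeping it generic.

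**First-order data.** At $\theta=0$, define the covectors

$$
\alpha_x=d\log n_x,\quad\beta_y=d\log m_y,\quad\pi_{xy}=d\log p_{xy},\quad\kappa_{xy}=d\log q_{xy},\quad\omega_{xy}=dU_{xy}.
$$

They satisfy

$$
\pi_{xy}-\kappa_{xy}=\gamma_{xy}:=\beta_y-\alpha_x,\qquad \omega_{x\cdot}=A_x\,dp_x,\qquad\omega_{\cdot y}=-B_y\,dq_y.
$$

Attach a vector $a_x\in\mathbb R^k$ to each row and $b_y\in\mathbb R^k$ to each column, and let

$$
J(a,b)_{xy}=\pi_{xy}(a_x)-\kappa_{xy}(b_y).
$$

For a covector $\xi\neq0$, let $J_\xi$ be the restriction of $J$ to $(\ker\xi)^{X+Y}$.

**Diagonal jets.** If a matrix is rational in the jet, a lower bound on its rank is generic as soon as it holds at one point of $\mathcal T_1$. That point need not come from a random utility model. We use points at which all $A_x$ and $B_y$ are diagonal.

At such a point, for each cell $e=(x,y)$,

$$
\kappa_e=t_e\pi_e,\qquad \pi_e=\frac{\gamma_e}{1-t_e},\qquad t_e=-\frac{A_x(y,y)\,p_e}{B_y(x,x)\,q_e}.
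$$

The covectors $\alpha,\beta$ and the negative numbers $t_e$ can be chosen freely. Up to a nonzero factor, component $e$ of $J$ is

$$
J_e(a,b)=\gamma_e(a_x-t_eb_y).\tag{A.1}
$$

We use two facts repeatedly.

* **(F)** For generic $\alpha,\beta$, any set of at most $k$ cells that forms a forest in the bipartite graph of rows and columns has independent $\gamma_e$. Indeed, differences along the edges of a forest can be prescribed freely. Cells of one line form a forest, even with one other cell added.
* **(S)** Take a set of cells, and assign each to its row or to its column. Suppose that at each line the assigned $\gamma_e$ are independent on a subspace $E$. Then, for generic $t$, the corresponding forms $J_e$ are independent on $E^{X+Y}$. Indeed, send each $t_e$ to $0$ or $\infty$ according to the assignment. After rescaling, the limit matrix is block diagonal with independent rows. The same argument works over $\mathbb C$.

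By (F), generically $dp_x$ has rank $\min(k,Y)$ and $dq_y$ has rank $\min(k,X)$.

### A.3 Proof of Theorem 1 and Corollary 1

Necessity is (1.4). For sufficiency, let $f_{xy}=(\mu_{xy},d\mu_{xy})\in\mathbb R^{k+1}$, and consider the linear map

$$
F_\mu(Z)=\Big(\big(\textstyle\sum_yZ_{xy}f_{xy}\big)_x,\ \big(\sum_xZ_{xy}f_{xy}\big)_y\Big).
$$

Its image lies in the space $\mathcal B$ of lists whose $x$-components and $y$-components have the same sum.

*Step 1: generically, $F_\mu$ maps onto $\mathcal B$ at $\theta=0$.* By duality, we must show that if $a_x,b_y\in\mathbb R^{k+1}$ satisfy $f_{xy}\cdot(a_x-b_y)=0$ in every cell, then they are all equal. At a diagonal jet,

$$
f_e/\mu_e=(1-s_e)(1,\alpha_x)+s_e(1,\beta_y),\qquad s_e=\frac1{1-t_e}\in(0,1).
$$

By continuity, it is enough to verify the rank condition with $s_e\in\{0,1\}$.

Divide the rows, and also the columns, into classes $0,\dots,k$ of size at least two. Take affinely independent covectors $c_0,\dots,c_k$, and set $\alpha_x$ or $\beta_y$ equal to $c_i$ on class $i$. Say that a cell has color $i$ if $f_e/\mu_e=(1,c_i)$. A cell in block $(i,j)$ can be given either color $i$ or color $j$.

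For $i\ne j$, color block $(i,j)$ so that each column contains color $i$ and each row contains color $j$. To do so, put $i$ on the diagonal of the top left $2\times2$ corner and $j$ on its antidiagonal. Then complete the first row with $i$ and the first column with $j$.

The cells of color $i$ now connect all lines. They fill block $(i,i)$, and they link every other line to a line of class $i$. Hence $(1,c_i)$ takes the same value on all the $a_x$ and $b_y$. Since the $(1,c_i)$ form a basis, Step 1 follows.

*Step 2: construction.* Shrink $\Theta$ so that $F_\mu$ is onto $\mathcal B$ throughout. Let $S_x=\sum_y\mu_{xy}U_{xy}$ and $T_y=\sum_x\mu_{xy}U_{xy}$. We solve

$$
F_{\mu'}(U')=R':=\Big((S_x,\ dS_x-n'_x\,du'_x)_x,\ (T_y,\ dT_y+m'_y\,dv'_y)_y\Big).\tag{A.2}
$$

The accounting identity says that $R'\in\mathcal B$. For $\mu'$ near $\mu$, the map $F_{\mu'}$ has a right inverse $F_{\mu'}^+$ on $\mathcal B$ that is smooth in $(\mu',d\mu')$. Take $U'=U+F_{\mu'}^+(R'-F_{\mu'}U)$. This is close to $U$, because the unprimed objects satisfy (A.2).

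Now differentiate $\sum_y\mu'_{xy}U'_{xy}=S_x$ and use (A.2). This gives $\sum_y\mu'_{xy}\,dU'_{xy}=n'_x\,du'_x$. Likewise, $\sum_x\mu'_{xy}\,dU'_{xy}=-m'_y\,dv'_y$. So (1.3) holds, and Proposition 1 applies since $k\le X$. ∎

For part (i) of the corollary, let $\delta u=u'-u$. Generically the vectors $(m_y,dm_y)$ span $\mathbb R^{k+1}$ near $0$, so there is a small smooth $\delta v$ with

$$
\sum_x\delta u_x\,(n_x,dn_x)+\sum_y\delta v_y\,(m_y,dm_y)=0.
$$

The first coordinate says that the social surplus $\sum n_xu_x+\sum m_yv_y$ is unchanged. Differentiating it and using the other coordinates gives (1.4) for $(u',v+\delta v)$.

For part (ii), the new matching patterns $\mu'$ are close to $\mu$ by the implicit function theorem, and they have the same margins. Apply the theorem to $(\mu',u,v)$. ∎

### A.4 Proof of Theorem 2

Let $\ell=k-1$. Then $\ell\le XY/(X+Y)<X$, so $k\le X$ and Proposition 1 applies generically. By linearity, it suffices to find solutions $(\delta U,\delta u,\delta v)$ of (1.3) whose components $(\delta u,\delta v)$ span an infinite-dimensional space. If $k=1$, choose $\delta U$ freely and integrate. Now suppose that $k\ge2$.

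*Step 1: generically, $J_\xi$ is injective for $\xi=d\theta_1$.* Give a fraction $\ell/Y$ of each cell to its row and a fraction $\ell/X$ to its column. These sum to at most one, and each line receives $\ell$. By the integrality of bipartite flows, we can assign $\ell$ whole cells to each line without using any cell twice. By (F), applied in $\ker\xi$, and by (S), the rank of $J_\xi$ is generically $\ell(X+Y)$. This is the dimension of its domain.

*Step 2: a Cauchy problem.* Consider (3.1) with unknowns $(\delta U,g,h)$. Its components along $\theta_2,\dots,\theta_k$ are linear equations for $\delta U$. At $0$, their matrix is the transpose of $J_\xi$, up to positive rescalings of rows and columns. It therefore has an analytic right inverse near $0$. So there are analytic matrices $R_j$ such that

$$
\delta U=\sum_{j\ge2}R_j(\theta)\,\partial_j(g,h)
$$

solves these components for every $(g,h)$. The components along $\theta_1$ become

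$$
\partial_1(g,h)=\sum_{j\ge2}C_j(\theta)\,\partial_j(g,h),
$$

with analytic matrices $C_j$. By the linear Cauchy–Kovalevskaya theorem, this system has a solution for all polynomial data on $\{\theta_1=0\}$, on a neighborhood of $0$ that does not depend on the data (John 1982, Chapter 3). Take $\Theta$ inside this neighborhood. Then $\delta u_x=p_x\cdot\delta U_{x\cdot}-g_x$ and $\delta v_y=-q_y\cdot\delta U_{\cdot y}-h_y$ satisfy (1.3).

*Step 3: infinite dimension.* On the slice $\Theta\cap\{\theta_1=0\}$, we have

$$
(\delta u,\delta v)=\sum_{j\ge2}D_j(\theta)\,\partial_j(g,h)-(g,h)
$$

for some analytic matrices $D_j$. If they all vanish on the slice, we obtain all polynomials. Otherwise, $D_j(\theta^0)w\ne0$ for some $j$, some vector $w$, and some interior point $\theta^0$ of the slice. The data $(\theta_j-\theta_j^0)^Nw$ then yield a function that vanishes to order exactly $N-1$ at $\theta^0$. These functions, for $N=1,2,\dots$, are linearly independent. ∎

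### A.5 Proof of Proposition 2

Appendix A.4 used genericity only to make $dp_x$, $dq_y$ and $J_{d\theta_1}$ injective. In the logit model these maps are rational in $(\mu(0),dr(0))$, so it suffices to make each of them injective at one point.

Recall that $\mu_{xy}=e^{\Phi_{xy}/2}\sqrt{\mu_{x0}\mu_{0y}}$. We may therefore choose $\mu(0)$, $\sigma_x=\frac12d\log\mu_{x0}$ and $\tau_y=\frac12d\log\mu_{0y}$ freely. Since $\omega_{xy}=\tau_y-\sigma_x$ and $k\le X$, the maps $dp_x$ and $dq_y$ are injective for generic $\sigma,\tau$. This settles $k=1$.

With $p_{x0}=\mu_{x0}/n_x$ and $q_{0y}=\mu_{0y}/m_y$, direct calculation gives

$$
\pi_{xy}=\tau_y-\bar\tau_x,\qquad\bar\tau_x=p_{x0}\sigma_x+\sum_yp_{xy}\tau_y,
$$

$$
\kappa_{xy}=\sigma_x-\bar\sigma_y,\qquad\bar\sigma_y=q_{0y}\tau_y+\sum_xq_{xy}\sigma_x.
$$

Restrict all covectors to $\ker d\theta_1$. Take $\sigma_1,\dots,\sigma_k$ affinely independent, and likewise $\tau_1,\dots,\tau_k$.

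Suppose that $J_{d\theta_1}(a,b)=0$. The matrix with entries $\pi_{xy}(a_x)=\kappa_{xy}(b_y)$ is affine in $\tau_y$ along each row and affine in $\sigma_x$ along each column. It thus equals $z(\sigma_x,\tau_y)$ for a unique biaffine function $z$, and

$$
z(\sigma_x,\bar\tau_x)=0,\qquad z(\bar\sigma_y,\tau_y)=0\qquad\text{for all }x,y.
$$

For $x>k$, varying $\mu_{x1},\dots,\mu_{xk}$ moves $\bar\tau_x$ over an open set, because $\partial\bar\tau_x/\partial\mu_{xy}=(\tau_y-\bar\tau_x)/n_x$. For $y>k$, varying $\mu_{1y},\dots,\mu_{ky}$ does the same for $\bar\sigma_y$. These variations do not interfere with each other. So the $X+Y-2k\ge k^2$ points indexed by $x>k$ or $y>k$ can be put in general position.

Biaffine functions form a space of dimension $k^2$. Hence $z=0$, and then $a=b=0$. ∎

### A.6 Proof of Theorem 3

Until the last step, let $k=k^*$ and $\ell=k-1$. Then $2\le\ell\le X$ and $XY<\ell(X+Y)$. Write $\mathcal K=\ker J$ and $\mathcal K(\xi)=\ker J_\xi$. A square matrix $C$ of size $X+Y$ acts on $(a,b)$ by taking linear combinations of its $X+Y$ vectors. We denote this action by $C\otimes I$.

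**Lemma 2.** *The following hold for generic 1-jets.*

*(a) $J$ is onto, and for each cell the map $(a,b)\mapsto a_x-b_y$ sends $\mathcal K$ onto $\mathbb R^k$.*

*(b) The complex covectors $\xi$ for which $J_\xi$ is not onto form a set of codimension at least two.*

*(c) If $Y\ge3$ and $C\otimes I$ maps $\mathcal K$ into itself, then $C$ is a multiple of the identity.*

*Proof.* Each property is generic if it holds at one jet. Part (a) is a rank condition. So is (c): when $J$ is onto, it says that the solutions $(C,C')$ of $J(C\otimes I)=C'J$ form a space of dimension one. Part (b) holds if and only if some projective line misses the degenerate covectors. For a fixed projective line this is a Zariski open condition, by elimination theory. We may therefore work at diagonal jets, with $\alpha,\beta$ as in (F) and $J$ given by (A.1).

We first prove the following.

> (H) For each cell $e=(x,y)$, the other cells can be assigned so that every line receives at most $\ell$, and $x$ and $y$ receive at most $\ell-1$.

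By Hall's theorem, it suffices that each nonempty set of lines, with $X'$ rows and $Y'$ columns, has enough capacity for the cells that lie within it. Since $X'Y'/(X'+Y')\le XY/(X+Y)<\ell$, we have $X'Y'\le\ell(X'+Y')-1$. This absorbs the loss of one unit of capacity. Two units are lost only if the set contains both $x$ and $y$, and then the cell $e$ is not counted. This proves (H).

*Part (a).* Start from (H). Give the cells held by $x$ to their columns, and those held by $y$ to their rows. Now $x$ and $y$ hold nothing, and each other line holds at most $k$ cells. By (F) and (S), the forms $J_f$ with $f\ne e$ can take any values, even when $a_x$ and $b_y$ are prescribed. As $t_e\ne1$, we can choose $a_x,b_y$ to give any values to $a_x-b_y$ and $\gamma_e(a_x-t_eb_y)$.

*Part (b).* Let $\mathcal D$ be the algebraic set of complex $(\xi,t)$ such that $\xi=0$ or $J_\xi$ is not onto. We show that it contains no irreducible hypersurface $\{\Delta=0\}$. Then $\mathcal D$ has codimension at least two, and so does its section at generic $t$.

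Suppose first that $\Delta$ involves some $t_e$. It has a root in $t_e$ for generic values of the other variables. Use (H), and add the two forms $\gamma_e(a_x)$ and $\gamma_e(b_y)$, assigned to $x$ and to $y$. Each line holds at most $\ell$ independent covectors, which remain independent on a generic $\ker\xi$. By the argument for (S), these $XY+1$ forms are generically independent on $(\ker\xi)^{X+Y}$. So no value of $t_e$ makes $J_\xi$ degenerate, a contradiction.

Suppose next that $\Delta$ depends on $\xi$ alone. Take any assignment of all cells with at most $\ell$ per line. By (F) and (S), each zero of $\Delta$ lies in the span of the covectors assigned to some line. By irreducibility, $\{\Delta=0\}$ is a hyperplane $\Pi$ spanned by the covectors of $\ell$ cells of one line.

By (H), there is another such assignment that gives this line at most $\ell-1$ cells. So $\Pi$ is also spanned by the covectors of $\ell\ge2$ cells of a different line. One of these cells is not in the first line. By (F), $\Pi$ then contains $k$ independent covectors, which is impossible.

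*Part (c).* Let $w_e$ be the row vector with $1$ in position $x$, $-t_e$ in position $y$, and zeros elsewhere, so that $J_e=w_e\otimes\gamma_e$. If $C\otimes I$ preserves $\mathcal K$, then

$$
(w_eC)\otimes\gamma_e=\sum_fC'_{ef}\,J_f
$$

for some matrix $C'$. The left side and $J_e$ vanish on $(\ker\gamma_e)^{X+Y}$. The other $J_f$ are independent there, by (H), (F) and (S). Hence $w_eC=C'_{ee}w_e$.

The six vectors $w_e$ of a $2\times3$ subtable lie in a five-dimensional coordinate subspace. Any five are independent for generic $t$, since five of these cells can be assigned one to each line. Their unique linear relation thus has no zero coefficient, and applying $C$ to it shows that the six eigenvalues are equal. Any two cells lie in a common subtable, and the $w_e$ span $\mathbb R^{X+Y}$. So $C$ is scalar. ∎

For any matrix of covectors $\omega'$, define

$$
O_{\omega'}(a,b)_{xy}=\omega'_{xy}(a_x-b_y).
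$$

If $(a,b)\in\mathcal K$, then $\pi_{xy}(a_x)=\kappa_{xy}(b_y)$, and so

$$
\sum_{x,y}\mu_{xy}\pi_{xy}(a_x)\,O_\omega(a,b)_{xy}=\sum_xn_x\,dp_x(a_x)\cdot A_x\,dp_x(a_x)+\sum_ym_y\,dq_y(b_y)\cdot B_y\,dq_y(b_y).\tag{A.3}
$$

Call a real covector $\xi\ne0$ *admissible* if $J_\xi$ is onto and $O_\omega$ is injective on $\mathcal K(\xi)$.

**Lemma 3.** *Let $Y\ge3$. Generic 1-jets have the following property. If $\sum_x\omega'_{xy}\wedge dq_{xy}=0$ for every $y$, and*

$$
O_{\omega'}\mathcal K(\xi)\subset O_\omega\mathcal K(\xi)\quad\text{for every admissible }\xi,\tag{A.4}
$$

*then $\omega'$ is a multiple of $\omega$.*

*Proof.* By Lemma 2(a), it is enough to show that $O_{\omega'}=\lambda O_\omega$ on $\mathcal K$ for some $\lambda$.

*Case $k\le X$.* All $dp_x$ and $dq_y$ are injective, so $O_\omega$ is injective on $\mathcal K$ by (A.3). Let $M(\xi):\mathcal K\to\mathbb R^{X+Y}$ apply $\xi$ to every $a_x$ and $b_y$. Its kernel is $\mathcal K(\xi)$. Since $J$ is onto, $M(\xi)$ is onto exactly when $J_\xi$ is.

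Let $f(\xi)$ be a linear form on $\mathcal K$ whose coefficients are homogeneous polynomials of degree $j$ in $\xi$. Suppose that it vanishes on $\mathcal K(\xi)$ for all admissible $\xi$. Then all minors of size $X+Y+1$ of $M(\xi)$ stacked on $f(\xi)$ vanish identically. So $f(\xi)=c(\xi)M(\xi)$, with $c(\xi)$ unique, at every complex $\xi$ where $M(\xi)$ is onto. By Cramer's rule and Lemma 2(b), $c$ is rational and regular outside a set of codimension at least two. It is therefore a polynomial, homogeneous of degree $j-1$.

For $j=0$ this gives $f=0$, so the admissible $\mathcal K(\xi)$ span $\mathcal K$. By (A.4), $\Lambda=O_\omega^{-1}O_{\omega'}$ is then defined on $\mathcal K$, and it preserves each of them. Taking $j=1$ for the rows of $M(\xi)\Lambda$ gives $M(\xi)\Lambda=CM(\xi)$ with $C$ constant. Thus $\Lambda$ is the restriction of $C\otimes I$, and it is scalar by Lemma 2(c).

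*Case $k=X+1$.* This means that $Y\ge X(X-1)$. Since $Y\ge3$, it follows that $k\le Y$. So each $dp_x$ is injective, and each $dq_y$ is onto with a one-dimensional kernel. By Cartan's lemma, $\omega'_{\cdot y}=-B'_y\,dq_y$ with $B'_y$ symmetric.

Every $a$ extends to an element of $\mathcal K$ and determines each $dq_y(b_y)$. Hence $O_\omega$ and $O_{\omega'}$ are functions of $a$ alone, and $O_\omega$ is injective in $a$ by (A.3). If $\xi$ is nonzero on each $\ker dq_y$, then it is admissible, and $a$ identifies $\mathcal K(\xi)$ with $(\ker\xi)^X$. These spaces span $(\mathbb R^k)^X$, so $\Lambda=O_\omega^{-1}O_{\omega'}$ is defined there. Each of its blocks preserves almost every hyperplane, and is therefore a scalar $C_{x'x}$.

Evaluate $O_{\omega'}=O_\omega\Lambda$ at an $a$ supported on row $x$, and read the entry $(x',y)$ with $x'\ne x$:

$$
B'_y(x',x)\,q_{xy}\pi_{xy}=C_{x'x}\,\omega_{x'y}+\sum_{x''}B_y(x',x'')\,q_{x''y}\,C_{x''x}\,\pi_{x''y}.
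$$

Fix $x$ and $y$, and take the exterior product with $\pi_{xy}$. This gives a homogeneous linear system for $(C_{x'x})_{x'\ne x}$ whose coefficients depend only on the 1-jet. At a diagonal jet it reduces to $C_{x'x}\,\gamma_{x'y}\wedge\gamma_{xy}=0$. By (F), it generically has only the zero solution.

The displayed equation now gives $B_y'(x',x)=C_{xx}B_y(x',x)$. Generically $B_y(x',x)\ne0$, so symmetry makes all the $C_{xx}$ equal. ∎

Let $d_N=\binom{N+k-1}{k-1}$ be the dimension of the space of homogeneous polynomials of degree $N$ in $\theta$.

**Lemma 4.** *Let $D(\xi)$ be a matrix of linear forms in $\xi$, with $m$ columns and generic rank $\rho$. The homogeneous polynomial solutions of degree $N$ of $D(\partial)f=0$ form a space whose dimension lies between $(m-\rho)d_N$ and $md_N-\rho d_{N-1}$.*

*Proof.* Under the inner product $\langle f,g\rangle=f(\partial)g$, the adjoint of $D(\partial)$ is multiplication by $D(\xi)^\top$, from degree $N-1$ to degree $N$. Its image has dimension at least $\rho d_{N-1}$, because $\rho$ rows of $D$ are independent over the field of rational functions. It has dimension at most $\rho d_N$, because some $\rho$ coordinates determine each element of the row space. ∎

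We now prove the theorem. By (1.2), the utilities of any model that generates the data satisfy

$$
\sum_ydU'_{xy}\wedge dp_{xy}=0\quad\text{for all }x,\qquad\sum_xdU'_{xy}\wedge dq_{xy}=0\quad\text{for all }y.\tag{A.5}
$$

Steps 1 to 3 show that for $Y\ge3$ and generic pairs, (A.5) forces $dU'(0)$ to be a multiple of $\omega$.

*Step 1: the highest-order terms.* Let $N\ge2$, and keep $r$ fixed. Change the Taylor terms of degree $N$ of $U'$ and of $(\mu_{xy})$ by homogeneous polynomials $Z$ and $\nu$. With $\omega'=dU'(0)$, the part of degree $N-1$ in (A.5) changes by

$$
\mathcal L_{\omega'}(Z,\nu)=\left(\sum_y\Big[dZ_{xy}\wedge dp_{xy}+\omega'_{xy}\wedge\frac{d\nu_{xy}}{n_x}\Big],\ \ \sum_x\Big[dZ_{xy}\wedge dq_{xy}+\omega'_{xy}\wedge\frac{d\nu_{xy}}{m_y}\Big]\right).
$$

Here $dp,dq,n,m$ are evaluated at $0$.

Let $\mathcal V_N$ be the space of Taylor terms $(\varphi_x,\psi_y)$ of degree $N+1$ of $(G_x^*,H_y^*)$. Adding such terms leaves $(U,\mu)$ unchanged below degree $N$. In degree $N$ it changes them by the solution $(Z,\nu)$ of

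$$
Z_{x\cdot}-\frac{A_x\nu_{x\cdot}}{n_x}=\nabla\varphi_x(dp_x(\theta)),\qquad-Z_{\cdot y}-\frac{B_y\nu_{\cdot y}}{m_y}=\nabla\psi_y(dq_y(\theta)),\tag{A.6}
$$

where $dp_x(\theta)$ and $dq_y(\theta)$ denote the differentials at $0$ applied to the vector $\theta$. The solution is unique by positive definiteness. Since $U$ satisfies (A.5) both before and after the change, we obtain a linear map from $\mathcal V_N$ to the solutions of degree $N$ of $\mathcal L_\omega=0$.

This map is onto. Take such a solution, and let $R_x$ be the left side of the first equation in (A.6). The symmetry of $A_x$ and $\mathcal L_\omega(Z,\nu)=0$ give $\sum_ydR_{xy}\wedge dp_{xy}=0$. Therefore $R_x\cdot dp_x=df$ for a homogeneous polynomial $f$ of degree $N+1$. As $dp_x$ is injective, we can set

$$
\varphi_x\big(dp_x(\theta)+\zeta\big)=f(\theta)+R_x(\theta)\cdot\zeta
$$

for $\zeta$ in a complement of its image. This polynomial has the required gradient. Columns are treated in the same way when $dq_y$ is injective. When $dq_y$ is onto, the corresponding $f$ is constant along its kernel, and we define $\psi_y$ by $\psi_y(dq_y(\theta))=f(\theta)$.

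*Step 2: a second solution imposes a restriction.* Fix a 1-jet as in Lemma 3. Let $\omega'$ satisfy (A.5) at $0$ without being a multiple of $\omega$. Put $c=2XY-\ell(X+Y)$.

Replace derivatives by a covector $\xi\ne0$, so that $Z$ and $\nu$ become constant matrices. The equation $\mathcal L_{\omega'}(Z,\nu)=0$ becomes

$$
\sum_e\mu_eZ_e\,J(a,b)_e=\sum_e\nu_e\,O_{\omega'}(a,b)_e\quad\text{for all }(a,b)\in(\ker\xi)^{X+Y},\tag{A.7}
$$

and the same holds with $\omega$ in place of $\omega'$. These are $\ell(X+Y)$ equations in $2XY$ unknowns. By Lemma 4, the solutions of degree $N$ of $\mathcal L_\omega=0$ have dimension at least $cd_N$.

Now consider the joint system

$$
\mathcal L_\omega(Z,\nu)=0,\qquad\mathcal L_{\omega'}(Z',\nu)=0.\tag{A.8}
$$

By Lemma 3, the inclusion in (A.4) fails at some admissible $\xi$. At that $\xi$, the two copies of (A.7) have a solution if and only if $\nu$ is orthogonal to $O_\omega\mathcal K(\xi)+O_{\omega'}\mathcal K(\xi)$, and $(Z,Z')$ is then unique. This sum has dimension at least $\ell(X+Y)-XY+1$. So the solutions $(Z,Z',\nu)$ at $\xi$ have dimension at most $c-1$.

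By Lemma 4, the solutions of degree $N$ of (A.8) have dimension at most

$$
(c-1)d_{N-1}+3XY(d_N-d_{N-1}).
$$

Since $d_N/d_{N-1}\to1$, this is less than $cd_N$ for all $N\ge N_0$, where $N_0\ge2$ depends only on $(X,Y)$.

Consider the elements $(\varphi,\psi,Z')$ such that $\mathcal L_{\omega'}(Z',\nu)=0$, with $\nu$ given by (A.6). By the surjectivity in Step 1, their dimension is $\dim\mathcal V_N$, minus the dimension of the solutions of $\mathcal L_\omega=0$, plus that of the solutions of (A.8). For $N\ge N_0$, it is at most $\dim\mathcal V_N-1$.

*Step 3: counting jets.* Let $\mathcal I_N$ consist of a point of $\mathcal T_N$ together with a polynomial $U'$ of degree at most $N$, such that:

* the polynomial that defines genericity in Lemma 3 does not vanish at the 1-jet;
* $U'(0)=0$, and $dU'(0)$ is not a multiple of $\omega$;
* (A.5) holds through degree $N-1$.

This set is semialgebraic, and truncation maps it into $\mathcal I_{N-1}$. Fix a point of $\mathcal I_{N-1}$ and the derivatives of order $N$ of $r$. The remaining coordinates must satisfy an affine system whose homogeneous solutions were counted at the end of Step 2. Hence, for $N\ge N_0$,

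$$
\dim\mathcal I_N-\dim\mathcal T_N\le\dim\mathcal I_{N-1}-\dim\mathcal T_{N-1}-1.
$$

For some $N$, therefore, $\dim\mathcal I_N<\dim\mathcal T_N$. The projection of $\mathcal I_N$ on $\mathcal T_N$ is semialgebraic and of lower dimension, so it lies in the zero set of a nonzero polynomial. Multiply this polynomial by the one from Lemma 3. Wherever the product does not vanish, every smooth solution of (A.5) has $dU'(0)=\lambda\omega$ for some $\lambda$. Moreover, $dU(0)$ is generically injective, because $k\le Y$.

*Step 4: the case $X=Y=2$.* Here $k=3$. By (F), the components of $dp_x$ and those of $dq_y$ generically span two distinct planes. In particular, $dU(0)$ is injective. For any model that generates the data, (1.2) puts $\omega'_{xy}$ in the intersection of these planes, which is spanned by $\omega_{xy}\ne0$. So $\omega'_{xy}=\lambda_{xy}\omega_{xy}$.

The Hessians of the two models then satisfy $A'_x=\operatorname{diag}(\lambda_{x1},\lambda_{x2})A_x$. Generically $A_x$ is not diagonal, and symmetry gives $\lambda_{x1}=\lambda_{x2}$. The same argument applies to columns. So all the $\lambda_{xy}$ are equal.

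*Step 5: conclusion.* Let $k\ge k^*$. Apply the preceding steps to each set of $k^*$ shifters, holding the others at zero. Any two shifters belong to a common set, and each $\partial_jU(0)$ is nonzero. So $dU'(0)=\lambda\,dU(0)$ with a single $\lambda$.

The polynomial that defines genericity remains nonzero when the pair is recentered at any point of a small ball $\Theta$, which depends only on the true pair. Thus $dU'=\lambda(\theta)\,dU$ on $\Theta$, and $\lambda$ is smooth because $dU\ne0$. Differentiating gives $d\lambda\wedge dU_{xy}=0$ for every cell. Since $dU$ has rank at least two, $\lambda$ is constant.

The identity $A'_x\,dp_x=\lambda A_x\,dp_x$ and positive definiteness give $\lambda>0$. Finally, $dV'=-dU'$ and (1.3) give the statements about $V'$, $u'$ and $v'$. ∎
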